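# SEQUENTIAL RESPONSE OPTIMISATION TO ALL ORDERS, UP TO THE CRITICAL HORIZON

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A response $f(\theta,x)=r^\top(x)\theta$ is observed with normal errors of variance $\sigma^2$, the prior for $\theta$ is $\mathcal N(m_0,\sigma^2\Omega)$, and the design points are chosen sequentially to maximise the expectation of $\sum_{i=1}^N w_if(\theta,x_i)$. For fixed $N$, Pronzato and Thierry gave a rule that is within $O(\sigma^4)$ of the optimum. For every $n$ we construct a polynomial feedback rule that is within $C\sigma^{2n+2}(1+\log N)^C$ of the optimum, uniformly over all horizons with $\sigma^2\sum_i w_i\le\tau<\tau_c$. The constant $\tau_c$ is the value of an optimum design problem, and it is sharp. For equal weights, the gain of the rule of degree one has an explicit limit involving Lambert's function. When $N$ is of order $\sigma^{-2}$, this rule loses at most $\sigma^4$ up to logarithms, whereas the earlier rule and certainty equivalence lose at least a multiple of $\sigma^2$, except for degenerate priors.

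*Key words and phrases.* Dual control, linear bandits, optimum design, response optimisation, Riccati equation, sequential design, small-noise expansion.

## 1. INTRODUCTION

An experimenter chooses points $x_1,\dots,x_N$, one after the other, in a compact set $\mathcal X\subset\mathbb R^q$ and observes
$$y_k=f(\theta,x_k)+\epsilon_k,\qquad f(\theta,x)=r^\top(x)\theta .\tag{1.1}$$
The errors are i.i.d. $\mathcal N(0,\sigma^2)$, and $\theta\in\mathbb R^p$ has the prior $\mathcal N(m_0,\sigma^2\Omega)$, with $\Omega$ positive definite. Maximising $E\sum_iw_if(\theta,x_i)$ over strategies $\pi$ amounts to minimising the regret
$$\mathcal R(\pi)=E\sum_{i=1}^Nw_i\Delta(\theta,x_i),\qquad \Delta(\theta,x)=h(\theta)-f(\theta,x),\qquad h(\theta)=\max_{x\in\mathcal X}f(\theta,x).\tag{1.2}$$
We write $\mathcal R^*$ for the minimum and call $\mathcal R(\pi)-\mathcal R^*$ the *loss* of $\pi$. Each point brings both a reward and information, as in Fel'dbaum's dual control [4].

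Pronzato and Thierry [13, Theorem 3.2] fix $N$ and let $\sigma\to0$. They obtain the optimal value and the optimal design points up to $O(\sigma^4)$, and a rule with loss $O(\sigma^4)$. Their constants depend on $N$. Small-noise expansions over a fixed horizon go back to Fleming [5], and in smooth problems certainty equivalence already has loss $O(\sigma^4)$, see [12]. Perturbation methods for optimal experimentation are developed in [3].

The conflict between reward and information only becomes serious when $N$ is of order $\sigma^{-2}$. A point far from the estimated maximiser then costs about as much as it saves over the remaining steps. Thresholds between exploring and not exploring were found for surrogate criteria in [2, 17]. Gradina [8] obtains exact results in a scalar model where only an added random probe is informative; see also [9] for minimax thresholds in continuous time. For (1.1), the bandit literature gives the order of the regret [15, 18], or first-order Bayes optimality in high dimension [16]. We know of no higher-order approximation of the optimal strategy that is uniform in the horizon.

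We construct strategies $\pi_1,\pi_2,\dots$ such that
$$\mathcal R(\pi_n)-\mathcal R^*\le C\sigma^{2n+2}(1+\log N)^C\qquad\text{whenever }\ \sigma^2\sum_iw_i\le\tau<\tau_c ,\tag{1.3}$$
for weights in a fixed interval $[1,\bar w]$. The optimal value and the optimal design points are also obtained to all orders. The result of [13] is thus improved both in accuracy and in range.

Section 2 defines $\tau_c$ and relates the regret to the dispersion of the design. Section 3 contains the construction and the main result, Theorem 3.4. In Section 4 we compute the limit of $\pi_1$, compare it with the rule of [13], and show that $\tau_c$ is sharp. Section 5 lists some open questions.

## 2. SOME ESTIMATES FOR LINEAR RESPONSE OPTIMISATION

### 2.1. The critical horizon.

We assume throughout that:

- $r$ is continuous on $\mathcal X$, and $f(m_0,\cdot)$ has a unique maximiser $x^*$, interior to $\mathcal X$;
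- $r$ is infinitely differentiable near $x^*$, and $G=-\partial_x^2f(m_0,x^*)$ is positive definite;
- $r_*=r(x^*)\neq0$, which holds for any model with an intercept (see also Remark 3.5).

We write $A[z]=z^\top Az$. By the implicit function theorem, on a neighbourhood of a small closed ball $\mathcal U$ centred at $m_0$, the maximiser $x^\circ(m)$ of $f(m,\cdot)$ is unique and smooth, and
$$c|x-x^\circ(m)|^2\le\Delta(m,x)\le C|x-x^\circ(m)|^2,\qquad x\in\mathcal X.\tag{2.1}$$
There $\nabla h(m)=\rho(m):=r(x^\circ(m))$. Put $H(m)=\nabla^2h(m)$ and
$$\Omega_\infty(m)=\lim_{j\to\infty}(\Omega^{-1}+j\rho\rho^\top)^{-1}=\Omega-\frac{\Omega\rho\rho^\top\Omega}{\Omega[\rho]},\qquad \phi(m)=\tfrac12\operatorname{tr}H(m)\Omega_\infty(m).$$
Without an argument, $H$ and $\Omega_\infty$ are evaluated at $m_0$. With $R=\partial r/\partial x^\top$ at $x^*$ and $B=RG^{-1/2}$, we have $H=BB^\top$. We set $S=B^\top\Omega_\infty B$.

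Extend $x^\circ$ and $\phi$ from $\mathcal U$ to $\mathbb R^p$ as bounded smooth functions with bounded derivatives, with $x^\circ$ staying near $x^*$, and keep $\rho=r\circ x^\circ$. Then $|r(x)-\rho(m)|\le C|x-x^\circ(m)|$ for all $x$ and $m$.

For a finite design $\xi=(x_1,\dots,x_l)$ and $m\in\mathcal U$, let $M(\xi)=\sum_i r(x_i)r^\top(x_i)$, $\Delta(m,\xi)=\sum_i\Delta(m,x_i)$ and
$$\Gamma(m,\xi)=\phi(m)-\tfrac12\operatorname{tr}\big\{H(m)\,\Omega_\infty(m)\,(I+M(\xi)\Omega_\infty(m))^{-1}\big\}.$$
This is the decrease that $\xi$ produces in the $L$-optimality criterion of [14] when unlimited observations at $x^\circ(m)$ are also available. Define
$$\tau_c=\sup\{t\ge0:\ t\,\Gamma(m_0,\xi)\le\Delta(m_0,\xi)\text{ for all finite designs }\xi\}.\tag{2.2}$$

**Lemma 2.1.** *We have $0<\tau_c\le\|S\|^{-2}$. If $\tau'<\tau_c$, then $\tau'\Gamma(m,\xi)\le\Delta(m,\xi)$ for all $\xi$ and all $m$ in a neighbourhood of $m_0$.*

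*Proof.* Let $d_i=r(x_i)-\rho(m)$. Since $\Omega_\infty(m)\rho(m)=0$, we may replace $M(\xi)$ by $\tilde M=\sum_id_id_i^\top$. Thus $\Gamma$ is a bounded smooth function of $m$ and $\tilde M\succeq0$. It satisfies $0\le\Gamma\le\frac12\sum_iH(m)[\Omega_\infty(m)d_i]$, and the upper bound is exact to first order in $\tilde M$. As $\operatorname{tr}\tilde M\le C\Delta(m,\xi)$, we get $\tau_c>0$. For the one-point designs $x^*+tG^{-1/2}y$ with $t\to0$, the ratio $\Gamma/\Delta$ at $m_0$ tends to $|Sy|^2/|y|^2$. This gives $\tau_c\le\|S\|^{-2}$.

Take a smooth function $\beta$, equal to 1 near $x^*$ and supported in the interior of $\mathcal X$, and put $x'=x+\beta(x)(x^*-x^\circ(m))$. As $m\to m_0$, uniformly in $x$,
$$\Delta(m_0,x')=(1+o(1))\Delta(m,x),\qquad r(x')-r_*=r(x)-\rho(m)+o(1)|x-x^\circ(m)|.$$
This follows from Taylor's formula near $x^*$ and from uniform continuity elsewhere. Hence, uniformly over designs with $\Delta(m,\xi)\le\tau'\sup\Gamma$,
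$$\Gamma(m,\xi)=\Gamma(m_0,\xi')+o(1)\Delta(m,\xi)\le(\tau_c^{-1}+o(1))\Delta(m,\xi).$$
For the other designs the inequality is immediate. □

### 2.2. Regret and dispersion of the design.

Fix $\tau<\tau'<\tau_c$ and $\bar w\ge1$, and shrink $\mathcal U$ so that Lemma 2.1 holds on it. With $W_k=\sum_{i>k}w_i$, we assume
$$1\le w_i\le\bar w,\qquad \sigma^2W_0\le\tau.\tag{2.3}$$
Positive constants $c,C$ and the symbol $O(\cdot)$ may depend on the model, on $\tau,\bar w$, and on the degree or moment under consideration. They never depend on $\sigma,N,k$ or the weights. We always take $\sigma$ small. A quantity is *negligible* if it is $O(\sigma^s)$ for every $s$.

Put $L=1+\log N$ and $\delta_k=(k+1)^{-1/2}$. We shall often use
$$N\sigma^2\le\tau,\quad \sigma\le C\delta_k,\quad \sum_{k<N}\delta_k^2\le L,\quad\sum_{k<N}\sigma\delta_k\le C,\quad L\le C\log(1/\sigma).$$

Let $E_k$ denote expectation given the first $k$ observations, and let $r_i=r(x_i)$. The posterior is $\mathcal N(m_k,\sigma^2\Omega_k)$, where
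$$\Omega_k^{-1}=\Omega^{-1}+\sum_{i\le k}r_ir_i^\top,\qquad m_{k+1}=m_k+\sigma v_kZ_{k+1},\qquad v_k=\frac{\Omega_kr_{k+1}}{\sqrt{1+\Omega_k[r_{k+1}]}},$$
and the innovations $Z_k$ are i.i.d. $\mathcal N(0,1)$. By Jensen's and Doob's inequalities, $E_k\max_{j\ge k}|m_j-m_k|^s\le C\sigma^s$ under any strategy.

The regret to go of a strategy is
$$\mathcal R_k=E_k\sum_{j=k}^{N-1}w_{j+1}\{\Delta(m_j,x_{j+1})+\psi(m_j,\Omega_j)\},\tag{2.4}$$
where $\psi(m,\Sigma)$ is the mean of $h-h(m)$ under $\mathcal N(m,\sigma^2\Sigma)$. The function $h$ is Lipschitz, and smooth near $\mathcal U$. Taylor's formula therefore gives the asymptotic expansion
$$\psi(m,\Sigma)\sim\sigma^2\Psi(m,\Sigma,\sigma),\qquad\Psi(m,\Sigma,\eta)=\sum_{j\ge1}\frac{\eta^{2j-2}}{2^jj!}(\operatorname{tr}\Sigma\nabla^2)^jh(m),\tag{2.5}$$
uniformly for $m\in\mathcal U$ and $0\preceq\Sigma\preceq\Omega$. By an *optimal strategy* we mean one obtained by dynamic programming, which minimises $\mathcal R_k$ after every history. It exists by compactness and continuity.

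Let $\bar r_k$ be the mean of $r_1,\dots,r_k$, with $\bar r_0=r_*$, and define
$$\mu_k=m_k-m_0,\qquad z_k=\delta_kb_k=\bar r_k-\rho(m_k),\qquad Q_k=\sum_{i\le k}(r_i-\bar r_k)(r_i-\bar r_k)^\top,$$
$$u_k=x_{k+1}-x^\circ(m_k),\qquad D_k=|\mu_k|^2+\sum_{i\le k}|x_i-x^\circ(m_k)|^2 .$$
Certainty equivalence corresponds to $u_k=0$. Since $\sum_{i\le k}|r_i-\rho(m_k)|^2=\operatorname{tr}Q_k+k|z_k|^2$, we have
$$|\mu_k|^2+|b_k|^2+\|Q_k\|\le CD_k .\tag{2.6}$$

Call a family of functions *regular* if each of its derivatives, including that of order zero, is $O(1)$ on a fixed neighbourhood of the base point. We have $\Omega_k=\Sigma_k(\bar r_k,Q_k)$, with $\Sigma_k(\bar r,Q)=(\Omega^{-1}+Q+k\bar r\bar r^\top)^{-1}$. As $r_*\ne0$, the Sherman–Morrison formula shows that
$$\Sigma_k\text{ and }\delta_k^{-2}\Sigma_k\bar r\text{ are regular at }(r_*,0),\qquad\Sigma_k(\rho(m),0)=\Omega_\infty(m)+O(\delta_k^2).\tag{2.7}$$

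Comparing regret with dispersion is a familiar idea in dynamic pricing [10]. Below $\tau_c$, the comparison takes the following form.

**Lemma 2.2.** *If $D_k\le\sigma^{1/3}$, every strategy satisfies*
$$cE_kD_N-C(D_k+\sigma^2)\le\mathcal R_k-\sigma^2W_k\phi(m_k)\le C(E_kD_N+\sigma^2).$$

*Proof.* The posterior mean of the regret of the first $j$ steps is
$$Y_j=\sum_{i\le j}w_i\Delta(m_j,x_i)+(W_0-W_j)\psi(m_j,\Omega_j).$$
Suppose that $m_j\in\mathcal U$, and let $\xi=(x_1,\dots,x_j)$. Adding observations at $x^\circ(m_j)$ decreases $\Omega_j$, and removing $Q_j$ increases it. Therefore
$$\phi(m_j)-\Gamma(m_j,\xi)\le\tfrac12\operatorname{tr}H(m_j)\Omega_j\le\phi(m_j)+C(\delta_j^2+|z_j|).$$
Now $\tau\Gamma\le(\tau/\tau')\Delta(m_j,\xi)$ by Lemma 2.1, and $\sigma^2j|z_j|\le C\sigma\sqrt{D_j}$. With (2.1), (2.3) and (2.5), this gives
$$c(D_j-|\mu_j|^2)-C\sigma^2\le Y_j-\sigma^2(W_0-W_j)\phi(m_j)\le C(D_j+\sigma^2).$$
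Use these bounds for $j=k$ and $j=N$ in $\mathcal R_k=E_kY_N-Y_k$. The event $m_N\notin\mathcal U$ makes a negligible contribution. Since $m_j$ is a martingale, $E_k\phi(m_N)=\phi(m_k)+O(\sigma^2)$ and $E_k|\mu_N|^2\le|\mu_k|^2+C\sigma^2$. The result follows. □

**Lemma 2.3.** *Let $\alpha_k=|u_k|^2+(k+1)\sigma^2|v_k|^2$. Under any strategy:*

(a) *$\alpha_k\le C(|u_k|^2+\sigma^2D_k+\sigma^2\delta_k^2)$.*

(b) *$|E_kD_{k+1}-D_k|\le C\alpha_k$ and $|D_{k+1}-D_k|\le C(\sqrt{\alpha_kD_k}+\alpha_k)(1+Z_{k+1}^2)$.*

(c) *Let $d\ge\sigma^2L$ and let $T\ge k$ be a stopping time. Suppose that $|u_j|^2\le\beta_j(D_j+d)$ for $k\le j<T$, where the $\beta_j\ge0$ are adapted and $\sum_{k\le j<T}\beta_j\le C$. Then $E_k(D_T+d)^s\le C(D_k+d)^s$ for each integer $s\ge1$.*

*Proof.* (a) We have $|v_k|\le|\Omega_k\bar r_k|+C(|u_k|+\delta_k|b_k|)$. When $D_k\le c$, (2.7) gives $|\Omega_k\bar r_k|\le C\delta_k^2$. In all cases $k\Omega_k[\bar r_k]\le1$, so that $|\Omega_k\bar r_k|\le C\delta_k$. Hence $(k+1)|\Omega_k\bar r_k|^2\le C(\delta_k^2+D_k)$, and (a) follows.

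(b) Write $D_k=|\Xi_k|^2$, with $\Xi_k=(\mu_k,(x_i-x^\circ(m_k))_{i\le k})$. The vector $\Xi_{k+1}$ differs from $(\Xi_k,u_k)$ by an increment of norm at most $C\sqrt{\alpha_k}|Z_{k+1}|$. The increment of the first block is centred. Each of the other $k+1$ blocks is bounded, and its increment has conditional mean $O(\sigma^2|v_k|^2)$. Expanding the square gives (b).

(c) By (a), $\alpha_j\le\beta_j'(D_j+d)$, where the $\beta'_j=C(\beta_j+\sigma^2+\delta_j^2/L)$ have a bounded sum. By (b) and the binomial formula, $E_j(D_{j+1}+d)^s\le(1+C\beta_j')(D_j+d)^s$ for $k\le j<T$. Divide by the product of these factors and apply optional stopping. □

**Lemma 2.4.** *If $D_k\le\sigma^{1/3}$, an optimal strategy satisfies*
$$E_k\Big\{\max_{j\ge k}D_j+\sum_{j\ge k}\alpha_j\Big\}\le C(D_k+\sigma^2L).$$

*Proof.* The continuation $u_j=0$ has $E_kD_N\le C(D_k+\sigma^2L)$, by Lemma 2.3(c). Comparing regrets through Lemma 2.2 gives the same bound for the optimal continuation.

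Next, $E_jx^\circ(m_N)=x^\circ(m_j)+O(\sigma^2)$. It follows that
$$\sqrt{D_j}\le E_j\sqrt{D_N}+C\sigma,\qquad |u_j|^2\le2E_j|x_{j+1}-x^\circ(m_N)|^2+C\sigma^4 .$$
Doob's $L^2$ inequality and Lemma 2.3(a) complete the proof. □

## 3. LINEAR RESPONSE OPTIMISATION BELOW THE CRITICAL HORIZON

### 3.1. Construction of the strategies.

We solve the dynamic programming equation degree by degree, following Al'brekht [1] and Krener [11]. A plain expansion in $\sigma$ would not be uniform, because $\sigma^2N$ is not small. We therefore keep $\sigma$ in the coefficients, and replace it by an auxiliary variable $\eta$ in the terms that push the state away from the origin.

The state is $X_k=(\mu_k,b_k,Q_k)$, with $X_0=0$. At step $k$, write $\delta=\delta_k$. Given $X=(\mu,b,Q)$, $u$ and $\eta$, put
$$m=m_0+\mu,\quad z=\delta b,\quad\bar r=\rho(m)+z,\quad x=x^\circ(m)+u,\quad e=r(x)-\bar r,$$
$$\Sigma=\Sigma_k(\bar r,Q),\qquad\Sigma^\circ=\Sigma_k(\rho(m),Q),\qquad g=\frac{\Sigma(\eta\bar r+\sigma e)}{\sqrt{1+\Sigma[r(x)]}} .$$
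With $Z\sim\mathcal N(0,1)$, define the next state $X'$ and the cost by
$$\mu'=\mu+gZ,\qquad\delta_{k+1}b'=z+\delta^2e-\rho(m+gZ)+\rho(m),\qquad Q'=Q+k\delta^2ee^\top,\tag{3.1}$$
$$\mathcal C_k=w_{k+1}\big\{\Delta(m,x)+\sigma^2\Psi(m,\Sigma^\circ,\eta)+\sigma\eta\,\big(\Psi(m,\Sigma,\eta)-\Psi(m,\Sigma^\circ,\eta)\big)\big\}.\tag{3.2}$$
The series $\Psi$ is truncated beyond the largest degree in use. For $\eta=\sigma$, (3.1) is the exact transition, and (3.2) is the cost in (2.4) up to the truncation error. For a polynomial $U(X,\eta)$, let
$$J_k[U](X,u,\eta)=\mathcal C_k+E\,U(X',\eta).$$

Set $u=\delta a$. Give degree 1 to $\mu,b,a,\eta$ and degree 2 to $Q$. A superscript $(j)$ denotes the part of degree $j$, and $[j]$ the sum of the parts of degree at most $j$. The substitution (3.1) never lowers the degree, so $J_k$ acts on formal Taylor series at the origin. Define formal series $U_k(X,\eta)$ and $a_k(X,\eta)$, the latter without constant term, by
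$$U_N=0,\qquad\partial_uJ_k[U_{k+1}](X,\delta_ka_k,\eta)=0,\qquad U_k=J_k[U_{k+1}](X,\delta_ka_k,\eta).\tag{3.3}$$
The strategy $\pi_n$ is
$$x^{[n]}_{k+1}=x^\circ(m_k)+u_k^{[n]},\qquad u_k^{[n]}=\delta_k\,a_k^{[n]}(X_k,\sigma)\,\mathbf 1\{D_k\le\sigma^{1/2}\}.\tag{3.4}$$
It requires one backward pass on polynomials of degree $n+1$. For fixed $n,p,q$, this takes $O(N)$ operations.

### 3.2. Uniform bounds.

Let $\|U\|$ be the sum of the absolute values of the coefficients of $U$.

**Lemma 3.1.** *Let $U$ be a polynomial of bounded degree. After division by $1+\|U\|$, the function $J_k[U]$ is regular in $(X,u,\eta)$, and $\delta_k^{-2}(J_k[U]-U)$ is regular in $(X,a,\eta)$.*

*Proof.* By (2.7) and $\sigma\le C\delta$, the functions $\mathcal C_k$, $e$ and $g/\delta$ are regular in $(X,u,\eta)$. Each derivative of $X'$ is therefore bounded by a fixed polynomial in $|Z|$. This proves the first claim.

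In the variables $(X,a,\eta)$, the functions $e/\delta$, $g/\delta^2$, $\Delta/\delta^2$ and $(\Sigma-\Sigma^\circ)/\delta$ are regular, hence so is $\mathcal C_k/\delta^2$. Moreover $X'-X=\delta ZA_1+\delta^2A_2$, where $A_1$ is regular and does not depend on $Z$, and the derivatives of $A_2$ are bounded by fixed polynomials in $|Z|$. Expand $U(X')$ about $X$ to second order. The term of order $\delta$ has mean zero, which proves the second claim. □

**Lemma 3.2.** *The recursion (3.3) has a unique solution, and the Hessian of $J_k[U_{k+1}]$ in $u$ at the origin lies between $cI$ and $CI$. Moreover,*
$$a_k^{(1)}=K_kb+\ell_k\eta,\qquad\|K_k\|\le C\sigma/\delta_k,\qquad|\ell_k|\le C,$$
*and $\|U_k^{(j)}\|+\|a_k^{(j)}\|\le CL^C$ for each $j$.*

*Proof.* Since $E\mu'=\mu$, the terms of degree at most one are affine in $\mu$ and simply accumulate. By (2.7),
$$U_k^{[1]}=\sigma^2W_k\phi(m)+O(\sigma^2L+|\mu|^2).\tag{3.5}$$

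*Step 1: the Riccati recursion.* Write $\Sigma_k^0=\Sigma_k(r_*,0)$. To degree one, $e=Ru-z$, $z'=z+\delta^2e-HgZ$ and $g=\Sigma_k^0(\eta r_*+\sigma e)/\sqrt{1+\Sigma^0_k[r_*]}$. As long as the recursion is solvable, it therefore gives
$$U_k^{(2)}=\Theta_k[\mu]-\operatorname{tr}\Lambda_kQ+P_k[z]+2\eta\,\omega_k^\top z+\lambda_k\eta^2 .$$
Here $\Theta_k$ is a sum of $N-k$ terms $O(\sigma^2)$, so $\Theta_k=O(1)$, and
$$\Lambda_k=\frac{\sigma^2}2\sum_{j=k}^{N-1}w_{j+1}\Sigma_j^0H\Sigma_j^0=\frac{\sigma^2W_k}2\Omega_\infty H\Omega_\infty+O(\sigma^2L).$$
For $\eta=0$, the part of $J_k$ that is quadratic in $(z,u)$ is
$$\mathcal Q_k(z,u)=\tfrac12w_{k+1}G[u]-k\delta^2\Lambda_{k+1}[e]+P_{k+1}[z+\delta^2e]+P_{k+1}[Hg]+\Theta_{k+1}[g].$$
We shall use the following identity, valid for every symmetric matrix $A$:
$$(k+1)A[z+\delta^2e]+k\delta^2A[e]=kA[z]+A[z+e].\tag{3.6}$$

By Lemma 2.1, $\tau\|S\|^2<1$. We can thus choose $A=\frac12(H+\varepsilon I)^{-1}$, with a small fixed $\varepsilon>0$, and $\kappa_1<\kappa_2<1$ such that $\kappa_1A\succ\frac\tau2\Omega_\infty H\Omega_\infty$. This matrix satisfies $A[Ru]\le\frac12G[u]$ and
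$$(k+1)A[Hg]\le\tfrac12(k+1)H[g]\le\tfrac12k\delta^2(k+1)\sigma^2H[\Omega_\infty e]+C\sigma^2|e|^2 .$$
For $\kappa\in\{\kappa_1,\kappa_2\}$, put $\Phi_k=P_k+\kappa kA$. Using (3.6) and $\sigma^2(W_{k+1}+k+1)\le\tau$, we obtain
$$\mathcal Q_k+\kappa kA[z]\ge\frac{1-\kappa}2G[u]+\Phi_{k+1}[z+\delta^2e]+\Phi_{k+1}[Hg]+(ck\delta^2-C\sigma^2L)|e|^2.\tag{3.7}$$
The last term is nonnegative for $k\ge1$. For $k=0$ and $z=0$ it is dominated by the first.

Take $\kappa=\kappa_1$. Backward induction from $P_N=0$ shows that $\mathcal Q_k(0,u)\ge c|u|^2$ for all $k$, that $P_k[z]=\min_u\mathcal Q_k(z,u)$, and that $P_k\succeq-\kappa_1kA$ for $k\ge1$. The Hessian in $u$ is thus invertible, and (3.3) determines $a_k$ uniquely, degree by degree.

The choice $u=0$ shows that $P_{k+1}\preceq tI$, $t\ge0$, implies $P_k\preceq(t+C\sigma^2(1+t))I$. Hence $P_k\preceq CI$ and $\|P_k\|\le C(k+1)$, the case $k=0$ following from the bound on $P_1$. In particular, the Hessian in $u$ is bounded above, and the minimiser $u=K_kz$ has $K_k=O(1)$.

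*Step 2: the gains.* Let $F_k=k\delta^2I+\delta^2RK_k$, so that $z+\delta^2e=F_kz$ at the minimiser. Take $\kappa=\kappa_2$. For $k\ge1$ we have $ckI\preceq\Phi_k\preceq CkI$, and (3.7) gives $\Phi_{k+1}[F_kz]\le\Phi_k[z]$. Therefore
$$\|F_{j-1}\cdots F_k\|\le C\sqrt{k/j},\qquad1\le k\le j\le N.$$
Put $\tilde P_k=P_k+k\Lambda_k$. By (3.6), up to a quadratic form with coefficients $O((k+1)\sigma^2)$,
$$\mathcal Q_k+k\Lambda_k[z]=\tfrac12w_{k+1}G[u]-\Lambda_{k+1}[Ru]+\tilde P_{k+1}[k\delta^2z+\delta^2Ru].\tag{3.8}$$
For the bilinear form associated with the left side, $(z,K_kz)$ is orthogonal to every $(0,u)$. Pairing it with the vectors $(\tilde z,0)$ thus gives $\tilde P_k=k\delta^2\tilde P_{k+1}F_k+O((k+1)\sigma^2)$. Since $\tilde P_N=0$,
$$\|\tilde P_k\|\le C\sigma^2\sum_{j=k}^{N-1}j\,(k/j)^{3/2}\le C\sigma k^{3/2},\qquad k\ge1.$$
The cross terms in (3.8) now give $\|K_k\|\le C\sigma/\delta_k$. Consequently $F_k=k\delta_k^2I+O(\sigma\delta_k)$, and $\|F_{j-1}\cdots F_k\|\le C(k+1)/(j+1)$.

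The terms of degree two in $J_k$ that are linear in $\eta$ are $2\eta\,\omega_{k+1}^\top(z+\delta^2e)$ and terms with coefficients $O(\sigma)$. Here we use $\Sigma_k^0r_*=O(\delta^2)$ and $P_{k+1}=O(\delta^{-2})$. Hence $\omega_k=F_k^\top\omega_{k+1}+O(\sigma)$, and
$$|\omega_k|\le C\sigma(k+1)\Big(1+\log\frac N{k+1}\Big)\le C\sigma\sqrt{N(k+1)}\le C/\delta_k .$$
It follows that $\delta_k|\ell_k|\le C(\delta_k^2|\omega_{k+1}|+\sigma)\le C\delta_k$, and that $\lambda_k=\lambda_{k+1}+O(\delta_k^2)$. As $z=\delta_kb$, we conclude that $\|U_k^{(2)}\|\le CL$.

*Step 3: higher degrees.* Let $j\ge3$, and assume the bounds for $U^{(i)}$, $i<j$, and for $a^{(i)}$, $i<j-1$. The term $a_k^{(j-1)}$ drops out of $U_k^{(j)}$, because the part of degree two is stationary at $a_k^{(1)}$. By Lemma 3.1,
$$U_k^{(j)}=\mathcal T_kU_{k+1}^{(j)}+O(\delta_k^2L^C).$$
The linear map $\mathcal T_k$ substitutes the leading part of (3.1), with $a=a_k^{(1)}$, and averages over $Z$. By Step 2, this substitution has the form
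$$\begin{aligned}\mu&\mapsto\mu+\{O(\sigma\delta)b+O(\delta^2)\eta\}Z,\\ b&\mapsto (k\delta^3/\delta_{k+1})\,b+O(\sigma\delta)b+O(\delta^2)\eta+\{O(\sigma)b+O(\delta)\eta\}Z,\\ Q&\mapsto Q+O(\delta^2)\times\text{quadratic terms in }(b,\eta),\end{aligned}$$
where $0\le k\delta^3/\delta_{k+1}\le1$.

Define the level of a monomial as its number of factors $\eta$ minus its number of factors from $Q$. Odd powers of $Z$ have mean zero. The image of a monomial therefore consists of:

- the monomial itself, multiplied by a number in $[0,1]$;
- terms of the same level, with coefficients $O(\sigma\delta_k)$;
- terms of higher level, with coefficients $O(\delta_k^2)$.

Weight each coefficient by $L^{-\text{level}}$. In the resulting $\ell^1$ norm, $\mathcal T_k$ has norm at most $1+C\sigma\delta_k+C\delta_k^2/L$, and the product of these numbers is bounded. This norm is equivalent to $\|\cdot\|$ within a factor $L^j$, so $\|U_k^{(j)}\|\le CL^C$. The stationarity equation and Lemma 3.1 then give the bound for $a_k^{(j-1)}$. □

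Lemma 3.2 and (2.6) show that the points (3.4) belong to $\mathcal X$ and that, for each $n$ and every $d\ge\sigma^2L$,
$$|u_k^{[n]}|\le\sigma^{1/5},\qquad|u_k^{[n]}|^2\le C(\sigma^2+\delta_k^2/L)(D_k+d).\tag{3.9}$$
Thus Lemma 2.3(c) applies to $\pi_n$. It also applies to any other strategy, up to any stopping time $T$ for which $\sum_{k\le j<T}|u_j-u_j^{[n]}|^2\le d$.

Now fix $n$, let $\nu=8n+24$, and write $\hat U_k=U_k^{[\nu+1]}(X_k,\sigma)$ and $\hat u_k=u_k^{[\nu]}$. Let $T_k$ be the first $j\ge k$ with $D_j>\sigma^{1/2}$, or $N$ if there is none.

**Lemma 3.3.** *Suppose that a strategy has $|u_j|\le\sigma^{1/5}$ for $k\le j<T=T_k$, and put $\mathcal E_k=E_k\sum_{k\le j<T}|u_j-\hat u_j|^2$. Then*
$$c\,\mathcal E_k-C\sigma^{2n+4}\le\mathcal R_k-\hat U_k+E_k(\hat U_T-\mathcal R_T)\le C\mathcal E_k+C\sigma^{2n+4}.\tag{3.10}$$
*If $D_k\le\sigma$, any event of negligible conditional probability makes a negligible contribution to $E_k(\hat U_T-\mathcal R_T)$.*

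*Proof.* Let $k\le j<T$, and consider $J(u)=J_j[U_{j+1}^{[\nu+1]}](X_j,u,\sigma)$. By (3.3), the Taylor series of $J(\hat u_j)-\hat U_j$ and of $\nabla J(\hat u_j)$ in $(X,\eta)$ vanish up to degree $\nu$. Each variable of degree $i$ is $O(\sigma^{i/4})$, by (2.6). Lemmas 3.1 and 3.2 therefore bound both quantities by $CL^C\sigma^{(\nu+1)/4}\le\sigma^{2n+6}$.

By the same lemmas, for $|u|\le\sigma^{1/5}$ the Hessian of $J$ differs from its value at the origin by $O(L^C\sigma^{1/5})$. Hence
$$c|u-\hat u_j|^2-C\sigma^{2n+6}\le J(u)-\hat U_j\le C|u-\hat u_j|^2+C\sigma^{2n+6}.$$
The truncation error in (2.5) is also $O(\sigma^{2n+6})$. Summing over $j$ and using (2.4) gives (3.10).

For the last claim, note that $\mathcal R_T\le CN(1+|\mu_T|)$, $|\hat U_T|\le CL^C(1+D_T)^{\nu+1}$ and $D_T\le CN+|\mu_T|^2$. The conditional second moments of $\mathcal R_T$ and $\hat U_T$ are thus bounded by a power of $1/\sigma$, and the Cauchy–Schwarz inequality applies. □

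### 3.3. Approximate optimality to all orders.

**Theorem 3.4.** *Under the assumptions of Section 2.1, let $n\ge1$, $\bar w\ge1$ and $0<\tau<\tau_c$. There exist $C$ and $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all horizons and weights satisfying (2.3),*
$$0\le\mathcal R(\pi_n)-\mathcal R^*\le C\sigma^{2n+2}(1+\log N)^C,\tag{3.11}$$
$$|\mathcal R^*-U_0^{[n]}(0,\sigma)|\le C\sigma^{n+1}(1+\log N)^C.\tag{3.12}$$
*Moreover, if $x_{k+1}$ is generated by an optimal strategy and $x_{k+1}^{[n]}$ is computed from the same history, then*
$$E\sum_{k=0}^{N-1}|x_{k+1}-x_{k+1}^{[n]}|^2\le C\sigma^{2n+2}(1+\log N)^C.\tag{3.13}$$

*Proof.* The main task is to show that an optimal strategy leaves the region where the expansion holds only with negligible probability.

*Step 1: an upper bound.* Suppose that $D_k\le\sigma$, and continue with $\pi_\nu$. By (3.9) and Lemma 2.3(c), $E_kD_{T_k}^s\le C\sigma^s$ for all $s$, so $\{T_k<N\}$ has negligible probability. Also $\hat U_N=\mathcal R_N=0$. By Lemma 3.3,
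$$\mathcal R_k\le\hat U_k+C\sigma^{2n+4}\qquad\text{when }D_k\le\sigma.\tag{3.14}$$
This holds a fortiori for an optimal strategy, which we follow in Steps 2 to 4. Lemma 2.4 gives $\alpha_j\le C(D_j+\sigma^2L)$ whenever $D_j\le\sigma^{1/2}$, so Lemma 3.3 applies to this strategy.

*Step 2: a moment of order greater than one.* We use a martingale version of Gehring's argument [7]. Suppose that $D_k\le\sigma$. Write $T=T_k$ and
$$M_j=\sigma+\max_{k\le l\le\min(j,T)}D_l\quad(j\ge k),\qquad M_{k-1}=0 .$$
Lemmas 2.4 and 2.3(b) give
$$E_j\Big\{M_N+\sum_{j\le l<T}\alpha_l\Big\}\le CM_j,\qquad E_j(M_{j+1}-M_j)^2\le C\alpha_jM_j\mathbf 1\{j<T\}.$$
For $0<\gamma<1$, let $I=E_k\sum_{j=k}^NM_j(M_j^\gamma-M_{j-1}^\gamma)$, which is finite. Write $M_l^\gamma$ as the sum of its increments and use the first inequality. This yields
$$E_k\Big\{M_N^{1+\gamma}+\sum_{k\le l<T}\alpha_lM_l^\gamma\Big\}\le CI .$$
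By concavity, for $j\ge k$,
$$M_{j+1}(M_{j+1}^\gamma-M_j^\gamma)\le\gamma M_j^\gamma(M_{j+1}-M_j)+\gamma M_j^{\gamma-1}(M_{j+1}-M_j)^2 .$$
Summing gives $I\le M_k^{1+\gamma}+C\gamma I$, with $C$ independent of $\gamma$. Fix $\gamma$ such that $C\gamma\le\frac12$. Then $E_kM_N^{1+\gamma}\le C\sigma^{1+\gamma}$. Since $\sigma^{1/2}<D_T\le M_N$ on $\{T<N\}$,
$$E_k\big(D_T\mathbf 1\{T<N\}\big)\le C\sigma^{1+\gamma/2}.$$

By Lemma 2.3(b), $D_T\le\sigma^{1/3}$ except with negligible probability. When $\sigma^{1/2}<D_T\le\sigma^{1/3}$, Lemma 2.2, (3.5) and Lemma 3.2 give $\hat U_T-\mathcal R_T\le CL^CD_T$. Inserting this and (3.14) in (3.10), we obtain
$$\mathcal E_k\le\sigma^{1+\gamma/3}\qquad\text{when }D_k\le\sigma.\tag{3.15}$$

*Step 3: exits are negligible.* Let $T'$ be the first $j\ge0$ with $D_j>\sigma$, or $N$ if there is none. Put $\vartheta_j=|u_j-\hat u_j|^2\mathbf 1\{j<T'\}$. These variables are adapted, and (3.15) gives $E_k\sum_{j\ge k}\vartheta_j\le\sigma^{1+\gamma/3}$ for every $k$. Successive conditioning, as in the classical energy inequality [6], yields
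$$E\Big(\sum_j\vartheta_j\Big)^s\le s!\,E\sum_{j_1\le\dots\le j_s}\vartheta_{j_1}\cdots\vartheta_{j_s}\le s!\,\sigma^{s(1+\gamma/3)} .$$
With $d=\sigma^{1+\gamma/4}$, the event $\sum_j\vartheta_j>d$ therefore has negligible probability.

Let $T''$ be the minimum of $T'$ and the first $j$ with $\sum_{l\le j}\vartheta_l>d$. By (3.9) and Lemma 2.3(c), $ED_{T''}^s\le Cd^s$ for all $s$. Outside an event of negligible probability we thus have $T''=T'$ and $D_{T'}\le\sigma$, which forces $T_0=N$.

*Step 4: the optimal value and the optimal points.* Lemma 3.3 with $k=0$, together with (3.14) and Step 3, gives
$$\mathcal R^*=\hat U_0+O(\sigma^{2n+4}),\qquad E\sum_{k<N}|u_k-\hat u_k|^2\le C\sigma^{2n+4}.\tag{3.16}$$
Now (3.12) follows from Lemma 3.2. That lemma also gives, after any history,
$$|\hat u_k-u_k^{[n]}|^2\le C\delta_k^2L^C(D_k+\sigma^2)^{n+1}\mathbf 1\{D_k\le\sigma^{1/2}\}.\tag{3.17}$$
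By (3.16), the event $\sum_k|u_k-\hat u_k|^2>\sigma^2L$ has probability $O(\sigma^{2n+2})$. On this event we bound the sum of (3.17) by 1. On its complement we stop as in Step 3 and use Lemma 2.3(c) with $d=\sigma^2L$. This shows that $E\sum_k|\hat u_k-u_k^{[n]}|^2\le CL^C\sigma^{2n+2}$, and (3.13) follows.

*Step 5: the loss of $\pi_n$.* Under $\pi_n$, Lemma 2.3(c) gives $ED_T^s\le C(\sigma^2L)^s$ for every stopping time $T$. Hence $\{T_0<N\}$ has negligible probability, and $\mathcal E_0\le CL^C\sigma^{2n+2}$ by (3.17). The upper bound in (3.10), with (3.16), proves (3.11). □

*Remark 3.5.* In the setting of [13], $N$ and the positive weights are fixed. After rescaling the weights, (2.3) holds for all small $\sigma$, and the logarithms are constants. The assumption $r_*\neq0$ can then be dropped. It serves only to define $\Omega_\infty$ and to obtain (2.7), and for bounded $k$ the latter holds with $\Omega_\infty=0$. For $n\ge4$, the theorem improves on the order $\sigma^4$ of [13] for the loss, the value and the design points. It does require more than the two derivatives of $r$ assumed there. On the other hand, it assumes nothing about the future posterior means, whose properties are difficult to check in advance [13, Remark 3.3].

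## 4. HORIZONS OF ORDER $\sigma^{-2}$

In this section $w_i=1$, $\sigma\to0$ and $\sigma^2N\to\bar t\in(0,\infty)$.

### 4.1. A rule in closed form.

Suppose that $\bar t<\tau_c$. Let $\mathsf W$ be Lambert's function, defined on $(0,\infty)$ by $\mathsf W(y)e^{\mathsf W(y)}=y$. For a positive eigenvalue $s$ of $S$ and $0<t\le\bar t$, put
$$\mathsf g(s,t)=\frac1s\left\{\frac1{s^2t\,(1+\mathsf W(y))}-1\right\},\qquad y=\Big(\frac1{s^2\bar t}-1\Big)\exp\Big(\frac1{s^2t}-1\Big),\tag{4.1}$$
and let $\mathsf g(0,t)=0$. This defines the matrix $\mathsf g(S,t)$.

**Proposition 4.1.** *Let $t_0>0$. Uniformly for $t=\bar tk/N\ge t_0$ and $D_k\le\sigma^{1/2}$,*
$$u_k^{[1]}=G^{-1/2}\,\mathsf g(S,t)\,B^\top\Omega_k\rho(m_k)+o(\sigma^2+|z_k|).\tag{4.2}$$

*Proof.* Let $g_*=\Omega r_*/\Omega[r_*]=\lim k\Sigma_k^0r_*$ and $\iota=\sigma\eta$. Write $P_k[z]+2\eta\,\omega_k^\top z=\sigma^{-2}\mathcal P_t(z,\iota)$. The coefficients of $\mathcal P_t$ are bounded, by the proof of Lemma 3.2. We discard multiples of $\iota^2$, which affect neither the minimiser nor the other coefficients.

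For $t\ge t_0$, the part of degree two of (3.3) is a consistent Euler scheme, with step $\sigma^2$, for
$$-\partial_t\mathcal P=\min_u\Big\{\tfrac12G[u]-\tfrac12(\bar t-t)H[\Omega_\infty e]+\frac{e^\top\partial_z\mathcal P}t+\mathcal P(H\bar g,0)-\iota g_*^\top H\Omega_\infty z\Big\}.$$
Here $e=Ru-z$, $\bar g=\iota g_*/t+\Omega_\infty e$ and $\mathcal P_{\bar t}=0$. This is an ordinary differential equation for the coefficients of $\mathcal P$. Its right side is locally Lipschitz where the Hessian in $u$ is positive definite. By Lemma 3.2 and Gronwall's inequality, the coefficients and the minimisers converge uniformly.

Substitute
$$\mathcal P=-\tfrac12\Pi(t)[\zeta]-(\bar t-t)\,\iota g_*^\top H\Omega_\infty z,\qquad\zeta=B^\top(\iota g_*/t-\Omega_\infty z).$$
With $\tilde u=G^{1/2}u$ and $v=B^\top\bar g=\zeta+S\tilde u$, the equation becomes
$$\Pi'[\zeta]=\min_{\tilde u}\big\{|\tilde u|^2-(\bar t-t)|v|^2+2\zeta^\top\Pi v/t-\Pi[Sv]\big\}.$$
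This decouples in an eigenbasis of $S$. In the kernel of $S$, $\tilde u=0$. For an eigenvalue $s>0$, write the corresponding entry of $\Pi$ as $(t-\chi)/s^2$, and let $\beta=1-s^2\bar t>0$. Minimisation gives
$$v=\frac{\chi}{t(\beta+s^2\chi)}\,\zeta,\qquad\chi'=\frac{\chi^2}{t^2(\beta+s^2\chi)},\qquad\chi(\bar t)=\bar t .$$
Separating variables, we find $\beta/\chi-s^2\log(\chi/\bar t)=1/t-s^2$, that is, $\beta/(s^2\chi)=\mathsf W(y)$. Hence $\tilde u=(v-\zeta)/s=\mathsf g(s,t)\zeta$.

Finally, take $\iota=\sigma^2$ and note that
$$\Omega_k\rho(m_k)=\Omega_k\bar r_k-\Omega_kz_k=\sigma^2g_*/t-\Omega_\infty z_k+o(\sigma^2+|z_k|).\tag{4.3}$$
This proves (4.2). □

### 4.2. Comparison with earlier rules.

The rule (3.3) of [13] maximises
$$r^\top(x)m_k+\frac{\sigma^2}2\sum_{j=0}^{N-k-2}\frac{H(m_k)[\Omega_{j,k}r(x)]}{1+\Omega_{j,k}[r(x)]},\qquad\Omega_{j,k}=(\Omega_k^{-1}+j\rho\rho^\top)^{-1},\tag{4.4}$$
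with $\rho=\rho(m_k)$. It may be defined arbitrarily when $m_k\notin\mathcal U$.

**Corollary 4.2.** *Suppose that $\bar t<\tau_c$ and $SB^\top\Omega r_*\ne0$. For small $\sigma$, the rule (4.4) and certainty equivalence both have loss at least $c\sigma^2$, whereas $\pi_1$ has loss $O(\sigma^4L^C)$.*

*Proof.* Let $D_k\le\sigma^{1/2}$. By (2.7), $\Omega_{j,k}=\Omega_\infty+O(\delta_{k+j}^2)+o(1)$. The penalty in (4.4) thus equals $\sigma^2(N-k)\Gamma(m_0,x)+o(1)$, uniformly on $\mathcal X$, and likewise for its derivatives near $x^*$. Since $\bar t<\tau_c$, the maximiser tends to $x^*$. There the Hessian of (4.4) is $-G^{1/2}\{I-\sigma^2(N-k)S^2\}G^{1/2}+o(1)$, which is negative definite.

We compute the gradient of the penalty at $x^\circ(m_k)$ using
$$\Omega_{j,k}\rho=\frac{\Omega_k\rho}{1+j\Omega_k[\rho]},\qquad\Omega_k[\rho]\ge c\delta_k^2,\qquad|\Omega_k\rho|\le C\delta_k(\delta_k+|b_k|).$$
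Summation over $j$ gives
$$|u_k|\le C\sigma(\delta_k+|b_k|).\tag{4.5}$$
For $t\ge t_0$ we also have $k\Omega_k[\rho]\to1$. The same computation then shows that $u_k$ has the form (4.2), with $\mathsf g$ replaced by
$$\tilde{\mathsf g}(s,t)=\frac{st\log(\bar t/t)}{1-s^2(\bar t-t)}.$$
Certainty equivalence satisfies the same statements with $\tilde{\mathsf g}=0$. As $t\to0$, (4.1) gives $\mathsf g(s,t)\sim st\log(1/t)$. So in both cases $\tilde{\mathsf g}\ne\mathsf g$ for $s>0$ and all small $t$.

Now follow either rule. By (4.5), Lemma 2.3(c) applies up to $T_0$ with $d=\sigma^2L$. Hence $\{T_0<N\}$ has negligible probability. Also, for $t\ge t_0$, $\hat u_k-u_k^{[1]}=o(\sigma^2)$ in $L^2$, by (3.17) with $n=1$. Next,
$$(k+1)z_{k+1}-kz_k=r_{k+1}-\rho(m_k)-(k+1)\{\rho(m_{k+1})-\rho(m_k)\}.$$
Before $T_0$, this increment has conditional mean $O(\sigma\delta_k+\sigma|b_k|)$ and conditional variance $O(\sigma^2+(k+1)\sigma^2|b_k|^2)$. The numbers $V_k=E(|b_k|^2\mathbf 1\{k\le T_0\})$ therefore satisfy $V_k\le C\sigma^2(1+\sum_{j<k}V_j)$, whence $V_k\le C\sigma^2$.

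By assumption, $S$ has an eigenvector with positive eigenvalue that is not orthogonal to $B^\top g_*$. By (4.3), the component of $B^\top\Omega_k\rho(m_k)$ along it has $L^2$ norm at least $\sigma^2(c/t-C/\sqrt t)-o(\sigma^2)$. For a small fixed $t_0$, it follows that $E|u_k-\hat u_k|^2\ge c\sigma^4$ whenever $t_0\le t\le2t_0$. There are at least $c\sigma^{-2}$ such steps, so (3.10) and (3.16) give the lower bound. The claim about $\pi_1$ is (3.11). □

### 4.3. Beyond the critical horizon.

Below $\tau_c$, the optimal strategies and all the $\pi_n$ satisfy $E\sum_k|u_k|^2=O(\sigma^2L)$, by Lemma 2.4 and (3.9). Above $\tau_c$, no vanishing correction to certainty equivalence is approximately optimal.

**Proposition 4.3.** *If $\bar t>\tau_c$, every family of strategies with $E\sum_k|u_k|^2\to0$ satisfies*
$$\liminf\{\mathcal R(\pi)-\mathcal R^*\}\ge\sup_\xi\{\bar t\,\Gamma(m_0,\xi)-\Delta(m_0,\xi)\}>0 .$$

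*Proof.* Lemma 2.3, and the upper bound of Lemma 2.2 for $k=0$, require only that $\sigma^2N$ be bounded. Lemma 2.3(a,b) and Gronwall's inequality give $ED_N\to0$. Hence $m_N\to m_0$ and $\Omega_N\to\Omega_\infty$ in probability. Since $\mathcal R(\pi)=EY_N\ge N\,E\psi(m_N,\Omega_N)$ and $\psi\ge0$, Fatou's lemma gives $\liminf\mathcal R(\pi)\ge\bar t\phi(m_0)$.

Now use a fixed design $\xi$ of $l$ points, followed by $u_k=0$. Take the posterior after step $l$ as a new prior. This replaces $\phi$ by $\phi-\Gamma(\cdot,\xi)$. Apply Lemma 2.3(c) and the upper bound of Lemma 2.2, whose constants are uniform for $m_l$ near $m_0$. We obtain
$$\limsup\mathcal R^*\le\Delta(m_0,\xi)+\bar t\{\phi(m_0)-\Gamma(m_0,\xi)\}.$$
The supremum in the statement is positive by (2.2). □

### 4.4. Example: quadratic regression.

Take $f(\theta,x)=\theta_0+\theta_1x+\theta_2x^2/2$ on $\mathcal X=[-1,1]$, with
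$$m_0=\begin{pmatrix}0\\0\\-1\end{pmatrix},\qquad\Omega=\begin{pmatrix}1&1&0\\1&2&0\\0&0&1\end{pmatrix}.$$
Then $x^*=0$, $G=1$, $B=(0\ 1\ 0)^\top$, $\Omega_\infty=\operatorname{diag}(0,1,1)$ and $S=B^\top\Omega r_*=1$. The proof of Lemma 2.1 gives $\Gamma(m_0,\xi)\le\frac12\sum_ix_i^2=\Delta(m_0,\xi)$, so that $\tau_c=1$.

For $N\sim\bar t/\sigma^2$ with $\bar t<1$, the rule (4.4) loses at least $c\sigma^2$, while $\pi_n$ loses at most $\sigma^{2n+2}$ up to logarithms. For $\bar t>1$, the total squared deviation of an optimal strategy from certainty equivalence has expectation bounded away from zero.

## 5. CONCLUSIONS AND FURTHER DEVELOPMENTS

Below a critical horizon of order $\sigma^{-2}$, the optimal value and the optimal strategy have expansions to all orders that are uniform in the horizon up to logarithms. They are obtained from one Riccati recursion followed by linear recursions. For equal weights, the design problem (2.2) locates exactly the horizon at which the optimal strategy ceases to be a small perturbation of certainty equivalence.

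Several questions remain open. Our constants are not controlled as $\tau\uparrow\tau_c$, and we give no expansion at or above $\tau_c$. For unequal weights, condition (2.3) is sufficient, but the exact threshold may depend on their profile. Finally, the proofs use the normality of the posterior, so nonlinear regression and binary responses would need further arguments.
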